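\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cen}{mid}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\title{Minimax state estimation for linear discrete-time differential-algebraic equations with several energy bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuk's minimax estimator computes, by one Riccati-type recursion, the a posteriori set of a linear discrete-time differential-algebraic equation (DAE) whose uncertainties obey one energy bound. We extend it to $q$ simultaneous energy bounds and find how much memory the extension requires. A fixed bank of $N$ copies of the recursion gives the minimax observable subspace exactly, and the a posteriori set up to a factor $1+\eps$ in the bounds. The same bank serves every time-varying non-causal DAE, every state dimension $n$ and every horizon. One can take $N=O_q(\log^{2q-2}(1/\eps))$, and also $\log N=O((q/\eps)^{1/3}\log^2(2q/\eps))$. Both exponents are optimal. Every observer with continuous memory needs, in the worst case, order $\Omega_q(n\log^{2q-2}(1/\eps))$ as $\eps\to0$. Every observer of Kalman type needs order $nq^{-2}\exp(\Omega((q/\eps)^{1/3}))$ as $q\to\infty$.
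\end{abstract}

\section{Introduction}

DAEs model systems with algebraic constraints or unknown inputs, and their solutions need not be determined by the initial data. We study set-membership state estimation for such models. Its central object is the a posteriori set, which consists of the states compatible with the measurements and with the bounds on the uncertainty.

Suppose first that the initial condition, the input and the noise share one energy bound. For ordinary linear systems the a posteriori set is then an ellipsoid, and a Kalman-type filter computes it \cite{BR}. $H_2$ filters for DAEs were developed in \cite{NCD,ITC}. The main theorem of Zhuk \cite{Zhuk} gives the a posteriori set of an arbitrary linear discrete-time DAE. This set is a possibly unbounded ellipsoid, and the directions in which it is bounded form the minimax observable subspace. The filter stores $n+1$ numbers that depend on the measurements, whatever the horizon. For continuous time see \cite{ZP}.

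Often each sensor or source of disturbance has its own energy bound, so that the bounding set is an intersection of $q$ ellipsoids. For $q=2$, optimal estimates and Chebyshev centers have been studied in optimal recovery \cite{MM,BE,FL,FH}. Those methods work with the whole record of measurements. There are two classical recursive methods. The first averages the $q$ bounds, which may inflate each of them by a factor $q$; see \cite{Matasov} for the resulting kind of suboptimality estimate. The second writes the a posteriori set as an intersection of a continuum of ellipsoids, one for each weighting of the bounds, in the manner of \cite{Kurzhanski,KV}, and keeps finitely many. To reduce the inflation to $1+\eps$, the second method may need $q^{-1}(1000\eps)^{-(q-1)/2}$ filters (Section~\ref{s:ex}). This number is a power of $1/\eps$ and is exponential in $q$.

Our main contribution is an extension of Zhuk's theorem to $q$ bounds, together with lower bounds on the order of any such extension. Theorem~\ref{t:up} achieves inflation $1+\eps$ with $N$ copies of his filter, where
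\begin{align}
 N&\le \exp\bigl(C(q/\eps)^{1/3}\log^2(2q/\eps)\bigr) &&\text{for }0<\eps\le q,\label{eq:N1}\\
 N&\le C_q\log^{2q-2}(1/\eps) &&\text{for }0<\eps\le 1/2.\label{eq:N2}
\end{align}
No rank, causality, stability or observability condition is imposed. The gain comes from forming signed combinations of the filters' value functions before intersecting the level sets. Theorem~\ref{t:low} shows that the resulting order $N(n+1)$ cannot be improved much. For fixed $q$ and $n>2q$ it is optimal up to a constant among all observers with continuous memory, including nonlinear ones. The exponent $1/3$ is optimal among observers that store linear and even functions of the measurements, as all banks of Kalman filters do. We know of no earlier bounds of either kind for this problem.

The proofs borrow several ideas. The analyticity and positivity of a minimal energy as a function of its weights come from the theory of composites \cite{GP}. The closest precedent for \eqref{eq:N2} is the work of Cohen, Dahmen, Dolbeault and Somacal \cite{CDDS}, which builds on \cite{BC}. They use polynomials on dyadic boxes to obtain the rate $\exp(-cN^{1/(2q-2)})$ for diffusion problems with $q$ subdomains, under a geometric assumption. We use their covering, with estimates that are independent of the operator. In \eqref{eq:N1} we balance an enumeration against a polynomial degree, as Klivans and Servedio \cite{KS} do for Boolean formulas. The lower bounds use the Borsuk--Ulam method for nonlinear widths \cite{DHM}, the duality argument of Smolyak (see \cite{MR}), pairs of incoherent bases \cite{DH}, and the trace bound for the rank (see \cite{Alon}).

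Section~\ref{s:abs} treats an abstract linear equation and constructs the weights (Proposition~\ref{p:abs}). Section~\ref{s:dae} gives the estimator for DAEs and the lower bounds. It closes with an example and a comparison with a single $H_2$ filter (Corollary~\ref{c:ord}).

\medskip\noindent\textbf{Notation.}
\emph{Linear mappings:} $A'$, $A^+$, $\ran A$ and $\ker A$ are the transpose, pseudoinverse, range and kernel of $A$; $E$ is the identity; $\|x\|_S^2=\ip{Sx}{x}$.
\emph{Functionals:} $c(X,\ell)=\sup_{x\in X}\ip{\ell}{x}$, and
\[
\rad(X,\ell)=\tfrac12\bigl(c(X,\ell)+c(X,-\ell)\bigr),\qquad
\cen(X,\ell)=\tfrac12\bigl(c(X,\ell)-c(X,-\ell)\bigr).
\]
\emph{Sets:} $\Delta=\{\lambda\in[0,1]^q:\sum_i\lambda_i=1\}$.
\emph{Constants:} $c,C$ are positive absolute constants, and $c_q,C_q$ are positive constants depending only on $q$.

\section{Linear minimax estimation with several quadratic bounds}\label{s:abs}

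Let $\mathcal H,\mathcal F,\mathcal Y$ be finite-dimensional real Hilbert spaces. Consider
\begin{equation}\label{eq:abs}
 L\varphi=f,\qquad y=H\varphi+g,\qquad x=\mathcal P\varphi,
\end{equation}
where $L:\mathcal H\to\mathcal F$ and $H:\mathcal H\to\mathcal Y$ are arbitrary linear maps and $\mathcal P:\mathcal H\to\R^n$ is linear and onto. We observe $y$ and estimate $x$. Let $J_1,\dots,J_q$ be non-negative quadratic forms on $\mathcal F\times\mathcal Y$. The pair $(f,g)$ is known to lie in $\mathscr G=\{\max_iJ_i\le1\}$. Put $I_i(\varphi)=J_i(L\varphi,y-H\varphi)$.

\begin{defn}\label{d:1}
For $\eps\ge0$ let $X_\eps(y)=\{\mathcal P\varphi:\max_iI_i(\varphi)\le1+\eps\}$. The a posteriori set is $X(y)=X_0(y)$, and $y$ is \emph{consistent} if $X(y)\ne\varnothing$. For consistent $y$, the $\ell$-error is $\hat\rho(\ell)=\rad(X(y),\ell)$, and the minimax observable subspace is $\mathcal L=\{\ell:\hat\rho(\ell)<\infty\}$.
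\end{defn}

These are the notions of \cite{Zhuk}: for $\ell\in\mathcal L$, the minimax estimate of $\ip{\ell}{x}$ is $\cen(X(y),\ell)$, and its worst-case error is $\hat\rho(\ell)$. For $\lambda\in[0,\infty)^q$ define
\[
 \mu(x)=\min_{\mathcal P\varphi=x}\max_i I_i(\varphi),\qquad
 \B(\lambda,x)=\min_{\mathcal P\varphi=x}\sum_i\lambda_iI_i(\varphi),\qquad
 \beta=1-\min_x\mu(x).
\]
Then $X_\eps(y)=\{\mu\le1+\eps\}$, and $\beta$ is the part of the budget that the measurements leave unspent. Our aim is to recover $\mu$ from few of the quadratic functions $\B(\lambda,\cdot)$.

\begin{prop}\label{p:abs}
Let $0<\eps\le q$. There are weights $\nu^1,\dots,\nu^N\in(0,\infty)^q$ and a finite set $\mathcal C\subset\R^N$, depending only on $q$ and $\eps$, such that \eqref{eq:N1}--\eqref{eq:N2} hold and the following is true for every problem \eqref{eq:abs}. Each function $\sum_jc_j\B(\nu^j,\cdot)$, $c\in\mathcal C$, is a non-negative quadratic polynomial, and
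\begin{equation}\label{eq:mu}
 \hat\mu\le\mu\le(1+\eps)\hat\mu,\qquad\text{where }\
 \hat\mu(x)=\max_{c\in\mathcal C}\sum_{j=1}^Nc_j\B(\nu^j,x).
\end{equation}
Hence $\hat X=\{\hat\mu\le1\}$ is convex and
\begin{equation}\label{eq:sand}
 X(y)\subset\hat X\subset X_\eps(y).
\end{equation}
Let $y$ be consistent. Then $\mathcal L=\ran P$, where $P$ is the matrix of the quadratic part of any $\B(\nu^j,\cdot)$. For $\ell\in\mathcal L$, the number $\cen(\hat X,\ell)$ estimates $\ip{\ell}{x}$ on $X(y)$ with error at most $\rad(\hat X,\ell)$, and
\begin{equation}\label{eq:err}
 \hat\rho(\ell)\le\rad(\hat X,\ell)\le\sqrt{1+\eps}\;c(X(0),\ell),\qquad
 \rad(\hat X,\ell)\le\Bigl(1+\frac\eps\beta\Bigr)\hat\rho(\ell)\ \text{ if }\beta>0.
\end{equation}
\end{prop}

\begin{proof}
Write $J_i=\|A_i(\cdot)\|^2$ with $A_i$ linear. For fixed $(x,y)$, the vectors
\[
 w=(w_1,\dots,w_q),\qquad w_i=A_i(L\varphi,y-H\varphi),\qquad \mathcal P\varphi=x,
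\]
fill an affine subspace $w^0+W$. Here $W$ does not depend on $(x,y)$, and $w^0$ can be chosen linear in $(x,y)$. It follows that the minima above are attained, that $\mu^{1/2}$ is a seminorm in $(x,y)$, and that $\B(\lambda,\cdot)$ is a non-negative quadratic form in $(x,y)$. As a function of $\lambda$, $\B$ is non-decreasing and homogeneous of degree one. Since $\Delta$ is compact, the minimax theorem \cite[Cor.~37.3.2]{Rock} gives $\mu(x)=\max_{\lambda\in\Delta}\B(\lambda,x)$.

We need the following interpolation result, which is proved below.

\begin{lem}\label{l:int}
Let $a\in(0,\infty)^q$, $K\ge2$, $0<\delta<1$, $q_*\in\{q-1,q\}$ and $d=\lceil K\log(2K/\delta)\rceil$. Let
\[
 Q=\{\lambda:\ a_i/K\le\lambda_i\le Ka_i\text{ for }i\le q_*,\ \ \lambda_i=a_i\text{ for }i>q_*\}.
\]
There are $\binom{q_*+d}{d}$ weights $\nu^j\in(0,\infty)^q$ and functions $c_j:Q\to\R$, depending only on $a,K,\delta,q_*$, such that for every problem \eqref{eq:abs} and all $x,y$,
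\begin{equation}\label{eq:int}
 \Bigl|\sum_jc_j(\lambda)\B(\nu^j,x)-\B(\lambda,x)\Bigr|\le\delta\,\B(\lambda,x),\qquad\lambda\in Q.
\end{equation}
\end{lem}

Assume first that $\eps\le1$. Put $\delta=\eps/8$ and
\[
 \mathcal N=\Bigl\{\lambda\in\tfrac\delta q\{1,2,\dots\}^q:\ \sum_i\lambda_i\le1+\delta\Bigr\}.
\]
Every point of $\Delta$ is dominated coordinatewise by a point of the finite set $\mathcal N$. Hence $\mu\le\max_{\mathcal N}\B(\lambda,\cdot)\le(1+\delta)\mu$. Suppose we have weights and coefficients for which \eqref{eq:int} holds at every $\lambda\in\mathcal N$. Let $\mathcal C$ consist of the vectors $(1+\delta)^{-2}(c_j(\lambda))_j$, $\lambda\in\mathcal N$. The corresponding quadratic polynomials are non-negative, hence convex, and
\[
 (1-\delta)(1+\delta)^{-2}\mu\le\hat\mu\le\mu .
\]
This gives \eqref{eq:mu}, since $(1+\delta)^2\le(1+8\delta)(1-\delta)$. We now obtain such weights from two different coverings of $\mathcal N$, and keep the smaller family.

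For the first covering take $K=(2q/\delta)^{1/3}$ and $q_*=q$. The coordinates of $\lambda\in\mathcal N$ lie in $[2K^{-3},2]$, and at most $K$ of them exceed $2/K$. Put $a_i=2$ for those coordinates and $a_i=2K^{-2}$ for the others. Then $\lambda\in Q$. At most $(q+1)^K$ boxes occur, and each needs $\binom{q+d}{d}\le(q+1)^d$ weights. Thus $\log N\le(K+d)\log(q+1)$, which is \eqref{eq:N1}.

For the second covering note that, by homogeneity, it suffices to have \eqref{eq:int} at the points $\lambda/\lambda_q$, $\lambda\in\mathcal N$. Their coordinates lie in $[\delta/(2q),2q/\delta]$. So they are covered by $\lceil\log_2(2q/\delta)\rceil^{q-1}$ boxes with $K=2$, $q_*=q-1$ and $a_q=1$. Each box needs at most $(d+1)^{q-1}$ weights, where $d=\lceil2\log(4/\delta)\rceil$. This is \eqref{eq:N2}.

Now let $1<\eps\le q$, and put $s=\lfloor(1+\eps)/2\rfloor\ge\eps/4$. Split the forms $J_i$ into $\lceil q/s\rceil\le5q/\eps$ groups of size at most $s$, and replace each group by its average. The function $\bar\mu$ of the new problem satisfies $\bar\mu\le\mu\le s\bar\mu$. The case $\eps=1$, applied to the new problem, gives $\hat\mu\le\mu\le2s\hat\mu\le(1+\eps)\hat\mu$. Positive weights on the groups induce positive weights on the $J_i$, and \eqref{eq:N1} follows.

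The inclusions \eqref{eq:sand} are immediate from \eqref{eq:mu}. For any $\nu\in(0,\infty)^q$ we have
\[
 \B(\nu,\cdot)\big/\textstyle\sum_i\nu_i\le\mu\le\B(\nu,\cdot)\big/\min_i\nu_i .
\]
Let $P$ be the matrix of the quadratic part of $\B(\nu,\cdot)$. By the first inequality, $X(y)$ lies in a sublevel set of $\B(\nu,\cdot)$, and so it is bounded in all directions $\ell\in\ran P$. By the second, the seminorm $\mu^{1/2}$ vanishes at $(x,0)$ for $x\in\ker P$, so $X(y)+\ker P=X(y)$. Hence $\mathcal L=\ran P$.

If $x,\bar x\in X_\eps(y)$, then $(x-\bar x)/2\in X_\eps(0)=\sqrt{1+\eps}\,X(0)$. With \eqref{eq:sand} this proves the first part of \eqref{eq:err}. Finally, let $\beta>0$ and $\mu(x_*)=1-\beta$. By convexity of $\mu$, the point $x_*+\frac\beta{\beta+\eps}(x-x_*)$ lies in $X(y)$ whenever $x\in X_\eps(y)$. This proves the second part.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:int}]
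Fix $x,y$ and complexify the space of the vectors $w$, taking the inner product linear in its first argument. Let $\Pi$ be the orthogonal projection onto $W$. For $\lambda\in\mathbb C^q$ with all $\operatorname{Re}\lambda_i>0$, put $\Lambda w=(\lambda_iw_i)_i$. Since $\operatorname{Re}\ip{\Lambda w}{w}>0$ for $w\ne0$, the map $\Pi\Lambda|_W$ is invertible. The vector
\[
 w(\lambda)=w^0-(\Pi\Lambda|_W)^{-1}\Pi\Lambda w^0
\]
lies in $w^0+W$ and satisfies $\Lambda w(\lambda)\perp W$. Therefore
\[
 \ip{\Lambda w(\lambda)}{w^0}=\sum_i\lambda_i\|w_i(\lambda)\|^2 .
\]
The left side is holomorphic in $\lambda$. The right side has non-negative real part, and it equals $\B(\lambda,x)$ for real $\lambda$.

Substitute $\lambda_i=a_i(1+z_i)/(1-z_i)$ for $i\le q_*$, and $\lambda_i=a_i$ otherwise. We obtain a holomorphic function $\phi(z)$ on the unit polydisc, with $\operatorname{Re}\phi\ge0$ and $\phi(0)=\B(a,x)$. Let $\phi_d$ be its Taylor polynomial of total degree $d$. Carath\'eodory's inequality states that if $\sum_jb_j\zeta^j$ has non-negative real part in the unit disc, then $|b_j|\le2\operatorname{Re}b_0$ for $j\ge1$. Applying it to $\zeta\mapsto\phi(\zeta z/\|z\|_\infty)$ gives
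\begin{equation}\label{eq:tail}
 |\phi(z)-\phi_d(z)|\le\frac{2\|z\|_\infty^{d+1}}{1-\|z\|_\infty}\,\phi(0).
\end{equation}
The box $Q$ corresponds to real $z$ with $\|z\|_\infty\le\frac{K-1}{K+1}\le e^{-2/K}$. There the right side of \eqref{eq:tail} is at most $(K+1)(\delta/2K)^2\phi(0)\le\delta\phi(0)/(2K)$.

It remains to replace $\phi_d$ by a combination of values of $\phi$. Fix a set $U\subset[-1,1]^{q_*}$ of $\binom{q_*+d}{d}$ points that is unisolvent for polynomials of total degree at most $d$. Let $p_u$, $u\in U$, be its Lagrange polynomials. For $0<h\le1/2$ and $\|z\|_\infty\le1$, \eqref{eq:tail} gives
\[
 \Bigl|\sum_{u}p_u(z/h)\phi(hu)-\phi_d(z)\Bigr|
 =\Bigl|\sum_{u}p_u(z/h)(\phi-\phi_d)(hu)\Bigr|
 \le4h^{d+1}\phi(0)\sum_u|p_u(z/h)| .
\]
The last sum is $O(h^{-d})$, with a constant depending only on $U$. So we can choose $h$, independently of $\phi$, to make the right side at most $\delta\phi(0)/(2K)$. Take the weights $\lambda(hu)$ and the coefficients $p_u(z/h)$. The total error on $Q$ is at most $\delta\B(a,x)/K$. This is at most $\delta\B(\lambda,x)$, because $\lambda\ge a/K$.
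\end{proof}

\section{$\ell$-estimation for non-causal DAEs with several energy bounds}\label{s:dae}

We turn to the system
\begin{equation}\label{eq:dae}
 F_0x_0=f_0,\qquad F_{k+1}x_{k+1}-C_kx_k=f_{k+1},\qquad y_k=H_kx_k+g_k,\qquad k\ge0,
\end{equation}
with arbitrary $F_k,C_k\in\R^{m\times n}$ and $H_k\in\R^{p\times n}$. The uncertainty satisfies
\begin{equation}\label{eq:bounds}
 J_i=\sum_{k=0}^\tau\bigl(\|f_k\|^2_{S^i_k}+\|g_k\|^2_{R^i_k}\bigr)\le1,\qquad i=1,\dots,q,
\end{equation}
where $S_k^i$ and $R_k^i$ are symmetric positive semidefinite. This is a problem of the form \eqref{eq:abs}, with $\varphi=(x_0,\dots,x_\tau)$, $y=(y_0,\dots,y_\tau)$ and $\mathcal P\varphi=x_\tau$. We keep the notation of Section~\ref{s:abs}, all of it referring to the instant $\tau$.

\begin{defn}\label{d:2}
An \emph{$\eps$-observer of order $M$} for \eqref{eq:dae}--\eqref{eq:bounds} at the instant $\tau$ consists of a continuous map $Z:\R^{p(\tau+1)}\to\R^M$, called its memory, and a rule that assigns a set $\hat X$ to each value $Z(y)$, such that \eqref{eq:sand} holds for all consistent $y$. It is \emph{of Kalman type} if each component of $Z$ is either a linear or an even function of $y$.
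\end{defn}

Every recursion $z_k=\Psi_k(z_{k-1},y_k)$ in $\R^M$ with continuous $\Psi_k$ defines such a map $Z$. Both $Z$ and the rule may depend on the model in any way. Thus, as usual, the order counts only the quantities that depend on the measurements.

For $\nu\in(0,\infty)^q$ put $S_k=\sum_i\nu_iS^i_k$ and $R_k=\sum_i\nu_iR^i_k$. The \emph{filter with weight $\nu$} is the following recursion from \cite{Zhuk}.\footnote{In the arXiv text of \cite{Zhuk} the step to time $k$ is printed with $S_{k-1}$. With the indexing of \eqref{eq:bounds} it uses $S_k$.} It starts from $P_0=F_0'S_0F_0+H_0'R_0H_0$, $r_0=H_0'R_0y_0$ and $\alpha_0=\|y_0\|_{R_0}^2$, and continues by
\begin{equation}\label{eq:rec}
\begin{aligned}
 B_{k-1}&=P_{k-1}+C_{k-1}'S_kC_{k-1},\\
 P_k&=H_k'R_kH_k+F_k'\bigl(S_k-S_kC_{k-1}B_{k-1}^+C_{k-1}'S_k\bigr)F_k,\\
 r_k&=F_k'S_kC_{k-1}B_{k-1}^+r_{k-1}+H_k'R_ky_k,\\
 \alpha_k&=\alpha_{k-1}+\|y_k\|^2_{R_k}-\ip{B_{k-1}^+r_{k-1}}{r_{k-1}} .
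\end{aligned}
\end{equation}

\begin{thm}\label{t:up}
Let $0<\eps\le q$. Take $\nu^1,\dots,\nu^N$ and $\mathcal C$ from Proposition~\ref{p:abs}; they depend only on $q,\eps$, and $N$ satisfies \eqref{eq:N1}--\eqref{eq:N2}. For any model \eqref{eq:dae}--\eqref{eq:bounds}, let $(P^j_k,r^j_k,\alpha^j_k)$ be the filter with weight $\nu^j$, and put
\begin{equation}\label{eq:hatX}
 \hat X=\bigcap_{c\in\mathcal C}\Bigl\{x:\ \sum_{j=1}^Nc_j\bigl(\ip{P^j_\tau x}{x}-2\ip{r^j_\tau}{x}+\alpha^j_\tau\bigr)\le1\Bigr\}.
\end{equation}
Then, for every $\tau$ and every consistent $y$, the set $\hat X$ is a finite intersection of possibly unbounded ellipsoids, and
\[
 X(y)\subset\hat X\subset X_\eps(y),\qquad \mathcal L=\ran P_\tau^j\quad\text{for each }j.
\]
For $\ell\in\mathcal L$, the estimate $\cen(\hat X,\ell)$ of $\ip{\ell}{x_\tau}$ has error at most $\rad(\hat X,\ell)$, and \eqref{eq:err} holds. In particular, \eqref{eq:rec}--\eqref{eq:hatX} is a recursive $\eps$-observer of Kalman type and of order $N(n+1)$. If $q=1$, the same holds with $N=1$ and $\eps=0$.
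\end{thm}

\begin{proof}
Fix $\nu$, and write $\B_k(x)$ for $\B(\nu,x)$ at the instant $k$. Following \cite{Zhuk}, we show that
\[
 \B_k(x)=\ip{P_kx}{x}-2\ip{r_k}{x}+\alpha_k .
\]
This is clear for $k=0$. For $k\ge1$, dynamic programming gives
\[
 \B_k(x)=\|y_k-H_kx\|_{R_k}^2+\min_z\bigl\{\B_{k-1}(z)+\|F_kx-C_{k-1}z\|_{S_k}^2\bigr\}.
\]
By induction, the expression in braces equals
\[
 \ip{B_{k-1}z}{z}-2\ip{b}{z}+\alpha_{k-1}+\|F_kx\|^2_{S_k},\qquad b=r_{k-1}+C_{k-1}'S_kF_kx .
\]
It is non-negative for all $z$. Hence $B_{k-1}\ge0$ and $b\in\ran B_{k-1}$, and the minimum is $\alpha_{k-1}+\|F_kx\|_{S_k}^2-\ip{B_{k-1}^+b}{b}$. Expanding in $x$ gives \eqref{eq:rec}.

Thus \eqref{eq:hatX} is the set $\hat X$ of Proposition~\ref{p:abs}. The matrices $P^j_\tau$ do not depend on $y$, the vectors $r^j_\tau$ are linear in $y$, and the numbers $\alpha^j_\tau$ are quadratic forms in $y$. This gives the type and the order. If $q=1$, then $\mu=\B(1,\cdot)$, and we take $\nu^1=1$ and $\mathcal C=\{1\}$.
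\end{proof}

\begin{thm}\label{t:low}
\textup{(a)} For every $q\ge2$ there is $\eps_q>0$ with the following property. For all $n>2q$ and $0<\eps\le\eps_q$, there are a model \eqref{eq:dae}--\eqref{eq:bounds} of state dimension $n$ and an instant $\tau$ at which every $\eps$-observer has order
\[
 M\ge c_q\,n\log^{2q-2}(1/\eps).
\]
\textup{(b)} Let $q^{-2}\le\eps\le q/16$. There are a model \eqref{eq:dae}--\eqref{eq:bounds}, of some state dimension $n$, and an instant $\tau$ at which every $\eps$-observer of Kalman type has order
\[
 M\ge\frac{n}{32q^2}\;2^{(q/(16\eps))^{1/3}} .
\]
In both parts the model has a scalar output, diagonal weights and a bounded set $\mathscr G$.
\end{thm}

\begin{proof}
Both models come from static schemes of the form
\begin{equation}\label{eq:scheme}
 y=Gx+\sum_{i=1}^qD_iw_i,\qquad \xi_i^2+\|w_i\|^2\le1\quad(i=1,\dots,q).
\end{equation}
Here $x\in\R^{n_0}$ is unrestricted, $\xi\in\R^q$, and the $w_i$ are vectors of any finite dimensions. A triple $(x,\xi,w)$ satisfying the inequalities is called \emph{admissible}. Put
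\[
 \Err(v,\gamma)=\sum_{i=1}^q\bigl(\gamma_i^2+\|D_i'v\|^2\bigr)^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:E}
 \Err(v,\gamma)=\max\bigl\{\ip{v}{Gx-y}+\ip{\gamma}{\xi}:\ (x,\xi,w)\text{ admissible}\bigr\}.
\end{equation}

We say that the scheme has \emph{width $b$} if $y$ can be generated with a register $s\in\R^b$, initially zero, by finitely many steps of the following kind. First $s$ is replaced by a linear function of $(x,s)$. Then some entries of $w$ are added to distinct entries of $s$. Finally, one entry of $y$ may be emitted as a linear function of $(x,s)$. Each entry of $w$ is used exactly once. We identify $y$ with the sequence of emitted values, padded with zeros at time $0$ and at the steps that emit nothing. The next lemma, like Lemma~\ref{l:sub}, is proved after the theorem.

\begin{lem}\label{l:real}
Let \eqref{eq:scheme} have width $b$, and let $\eps,\eta>0$. There are a model \eqref{eq:dae}--\eqref{eq:bounds} with $n=n_0+q+b$, $p=1$, diagonal weights and bounded $\mathscr G$, and an instant $\tau$, with the following property. If $Z$ is the memory of an $\eps$-observer, and an admissible triple has output $y$ with $Z(y)=Z(-y)$, then for all $v,\gamma$,
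\begin{equation}\label{eq:key}
 \ip{v}{Gx+y}+\ip{\gamma}{\xi}\le\sqrt{1+\eps}\;\Err(v,\gamma)+\eta\,(\|v\|+\|\gamma\|).
\end{equation}
\end{lem}

\noindent\emph{Proof of} (a). Put $d=q-1$ and $n_0=n-2q$. For $t\in\R^d$ write $\Sigma t=t_1+\dots+t_d$, and define
\[
 \kappa(t)=\frac{e^{\Sigma t/(2q)}}{1+\sum_{i\le d}e^{t_i}},\qquad
 \psi(t)=\kappa(t)^2\Bigl(1+\sum_{i\le d}e^{t_i}\Bigr).
\]
We shall use Dirichlet's integral
\begin{equation}\label{eq:dir}
 \int_{\R^d}\frac{e^{z_1t_1+\dots+z_dt_d}}{1+\sum_ie^{t_i}}\,dt=\Gamma(1-\Sigma z)\prod_{i\le d}\Gamma(z_i),
 \qquad\operatorname{Re}z_i>0,\quad\operatorname{Re}\Sigma z<1 .
\end{equation}
It gives $\int\psi=\Gamma(1/q)^q$. Also $|\partial_i\log\psi|\le1$. Comparing each term below with the integral over a cube of side $h$, we get
\begin{equation}\label{eq:A}
 h^d\sum_{a\in h\mathbb Z^d}\psi(a-u)\le A^2:=e^d\,\Gamma(1/q)^q\qquad(0<h\le1,\ u\in\R^d).
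\end{equation}

Given a finite set $\mathcal A\subset h\mathbb Z^d$, consider the scheme
\begin{equation}\label{eq:sa}
 y_a=h^{d/2}e^{\Sigma a/(2q)}x+\sum_{i\le d}e^{a_i/2}w_{i,a}+w_{q,a}\in\R^{n_0},\qquad a\in\mathcal A .
\end{equation}
Here $D_q=E$. Each entry of $y$ uses its own $q$ entries of $w$, so the scheme has width $q$. For $u\in\R^d$ and a unit vector $\theta\in\R^{n_0}$, define $v=v(u,\theta)$ by $v_a=h^{d/2}\kappa(a-u)\theta$.

\begin{lem}\label{l:sub}
There is a constant $C_q$ with the following property. For every integer $T\ge1$ one can choose $h\le1$, $\mathcal A$ and a subspace $Y\subset(\R^{n_0})^{\mathcal A}$ of dimension $n_0T^{2d}$ such that
\[
 \max_{u\in[0,T]^d,\ \|\theta\|=1}\ip{v(u,\theta)}{y}\ge\chi\|y\|\quad\text{for all }y\in Y,\qquad \chi:=e^{-C_qT}.
\]
\end{lem}

With this constant, let $T=\lfloor\log(1/\eps)/(4C_q+2)\rfloor$, which is at least $1$ for small $\eps$. Apply Lemma~\ref{l:real} to \eqref{eq:sa} with $\eta=\eps/4$. Suppose that an $\eps$-observer has order $M<n_0T^{2d}$. By the Borsuk--Ulam theorem, some $y\in Y$ with $\|y\|=\chi/A$ satisfies $Z(y)=Z(-y)$. By Lemma~\ref{l:sub} we can choose $u\in[0,T]^d$ and $\theta$ so that $v=v(u,\theta)$ satisfies
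\begin{equation}\label{eq:vy}
 \ip{v}{y}\ge\chi^2/A=A\|y\|^2 .
\end{equation}

We construct an admissible triple with output $y$ that violates \eqref{eq:key}. Put $u_q=0$ and $\rho_i=Ae^{u_i}$ for $i\le q$. The definition of $\kappa$ and \eqref{eq:A} give
\[
 \sum_{i=1}^q\rho_i^{-1}D_iD_i'v=Gx\quad\text{for }x=A^{-1}e^{-\Sigma u/(2q)}\theta,
 \qquad \sum_{i=1}^qe^{-u_i}\|D_i'v\|^2\le A^2 .
\]
Since $u_i\ge0$, we have $\|D_i'v\|\le\rho_i$. Define
\[
 \gamma_i=\bigl(\rho_i^2-\|D_i'v\|^2\bigr)^{1/2},\qquad \xi_i=\gamma_i/\rho_i,\qquad w_i=-D_i'v/\rho_i .
\]
The triple $(x,\xi,w)$ is admissible, its output is zero, and
\[
 \ip{v}{Gx}+\ip{\gamma}{\xi}=\Err(v,\gamma)=\sum_i\rho_i\le qAe^T .
\]
Now replace $w_q=-v/A$ by $w_q+y$. The output becomes $y$. The triple stays admissible, because \eqref{eq:vy} gives
\[
 \|w_q+y\|^2-\|w_q\|^2=\|y\|^2-2\ip{v}{y}/A\le0 .
\]
So \eqref{eq:key} applies. Using $\sqrt{1+\eps}-1\le\eps/2$ and $\|v\|+\|\gamma\|\le2qAe^T$, we obtain $\ip{v}{y}\le\eps qAe^T$. With \eqref{eq:vy} and the choice of $T$, this yields
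\[
 1\le qA^2\eps\,e^{(2C_q+1)T}\le qA^2\sqrt\eps ,
\]
which is false for small $\eps$. Therefore $M\ge n_0T^{2d}$. Since $n_0\ge n/(2q+1)$, part (a) follows.

\medskip\noindent\emph{Proof of} (b). Now put $d=\lfloor(q/(16\eps))^{1/3}\rfloor\ge1$. Let $t\in\{1,2,4,\dots\}$ be the least power of two with $t\ge4d^2\eps$. Then
\begin{equation}\label{eq:dt}
 2dt\le q .
\end{equation}
For $t=1$ this follows from $\eps\ge q^{-2}$, and for $t>1$ from $t<8d^2\eps$. Let $e_1,\dots,e_{2t}\in\R^t$ be the standard basis followed by the normalized columns of a Hadamard matrix. These unit vectors satisfy $|\ip{e_a}{e_{a'}}|\le t^{-1/2}$ for $a\ne a'$.

The scheme is indexed by the tree of words $\omega$ of length $|\omega|\le d$ in the alphabet $\{1,\dots,2t\}$. A word of length $j$ carries a vector $x_\omega\in(\R^t)^{\otimes(d-j)}$, defined by
\[
 x_\varnothing=x,\qquad x_{\omega a}=(e_a'\otimes E)\,x_\omega+w_{\omega a}.
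\]
The outputs are the scalars $y_\omega=x_\omega$ at the $(2t)^d$ leaves. By \eqref{eq:dt} we can give each pair $(j,a)$, with $1\le j\le d$ and $1\le a\le2t$, its own index $i\le q$. The corresponding vector $w_i$ consists of all $w_{\omega a}$ with $|\omega a|=j$. For unused indices, $w_i$ is empty.

A depth-first traversal of the tree stores one vector $x_\omega$ for each level $1,\dots,d$. So the scheme has width $\sum_{j=1}^dt^{d-j}$, and $n_0=t^d$. The model of Lemma~\ref{l:real} therefore has dimension
\begin{equation}\label{eq:n}
 n\le(d+1)t^d+q\le2qt^d .
\end{equation}

Extend any vector $v$ indexed by the leaves to the whole tree by $v_\omega=\sum_ae_a\otimes v_{\omega a}$. Then $\ip{v}{y}=\ip{v_\varnothing}{x}+\sum_{\omega\ne\varnothing}\ip{v_\omega}{w_\omega}$. Hence
\[
 G'v=v_\varnothing,\qquad
 \|D'_{(j,a)}v\|=m_{j,a}(v):=\Bigl(\sum_{|\omega|=j-1}\|v_{\omega a}\|^2\Bigr)^{1/2}.
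\]

Fix a leaf $\sigma=a_1\dots a_d$, and let $1_\sigma$ be its indicator vector. Let $\gamma$ equal $\eps^{-1/2}$ at the $d$ indices $(j,a_j)$, and zero elsewhere. Then
\[
 \ell:=G'1_\sigma=e_{a_1}\otimes\dots\otimes e_{a_d},\qquad
 \Err(1_\sigma,\gamma)=d\sqrt{1+1/\eps}.
\]
Put $\varrho=\sqrt{1+\eps}\,\Err(1_\sigma,\gamma)=d\eps^{-1/2}+d\eps^{1/2}$. In Lemma~\ref{l:real} choose $\eta$ so small that $\eta(1+\|\gamma\|)\le\varrho-\Err(1_\sigma,\gamma)$. This choice does not depend on $\sigma$.

Consider an $\eps$-observer of Kalman type and order $M$. Let $V$ be the span of the vectors that represent the linear components of $Z$ on the outputs of the scheme. Then $\dim V\le M$, and $y\perp V$ implies $Z(y)=Z(-y)$. Averaging \eqref{eq:key} with the inequality given by \eqref{eq:E}, both at $v=1_\sigma$, we get
\[
 \ip{\ell}{x}+\ip{\gamma}{\xi}\le\varrho\qquad\text{for all admissible triples with }y\perp V .
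\]
So on the linear subspace of triples with $y\perp V$, this functional is bounded by the seminorm $\varrho\max_i(\xi_i^2+\|w_i\|^2)^{1/2}$. By the Hahn--Banach theorem it has an extension to all triples with the same bound. Every extension has the form $\ip{\ell}{x}+\ip{\gamma}{\xi}-\ip{v}{y}$ with $v\in V$. As $x$ is unrestricted, the bound forces $G'v=\ell$. Then \eqref{eq:E} gives $\Err(v,\gamma)\le\varrho$. Writing $m_{j,a}=m_{j,a}(v)$, this inequality reads
\begin{equation}\label{eq:cost}
 \sum_{j=1}^d\Bigl[\bigl(\eps^{-1}+m_{j,a_j}^2\bigr)^{1/2}-\eps^{-1/2}+\sum_{a\ne a_j}m_{j,a}\Bigr]\le d\sqrt\eps .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
 v_\sigma\ge\tfrac12,\qquad\|v\|^2\le2q ,
\end{equation}
where the norm is taken over the leaves. Put $b_j=\ip{v_{a_1\dots a_j}}{e_{a_{j+1}}\otimes\dots\otimes e_{a_d}}$. Then $b_0=\|\ell\|^2=1$ and $b_d=v_\sigma$. Moreover,
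\[
 b_{j-1}-b_j=\sum_{a\ne a_j}\ip{e_a}{e_{a_j}}\,\ip{v_{a_1\dots a_{j-1}a}}{e_{a_{j+1}}\otimes\dots\otimes e_{a_d}},
\]
so $|b_{j-1}-b_j|\le t^{-1/2}\sum_{a\ne a_j}m_{j,a}$. Summing over $j$ and using \eqref{eq:cost} gives $|1-v_\sigma|\le d\sqrt{\eps/t}\le1/2$. Next, $\|v\|^2=\sum_am_{d,a}^2$. By the triangle inequality and the term $j=d$ of \eqref{eq:cost},
\[
 \bigl(\eps^{-1}+\|v\|^2\bigr)^{1/2}\le\bigl(\eps^{-1}+m_{d,a_d}^2\bigr)^{1/2}+\sum_{a\ne a_d}m_{d,a}\le\eps^{-1/2}+d\sqrt\eps .
\]
Hence $\|v\|^2\le2d+d^2\eps\le2d+t/4\le2q$, and \eqref{eq:claim} is proved.

For each leaf $\sigma$ take such a vector $v\in V$ as row $\sigma$ of a square matrix $\mathsf V$. By \eqref{eq:claim}, its trace is at least $(2t)^d/2$, and its squared Frobenius norm is at most $2q(2t)^d$. Every real square matrix satisfies $(\operatorname{tr}\mathsf V)^2\le\rank(\mathsf V)\,\|\mathsf V\|_F^2$. With \eqref{eq:n} we conclude that
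\[
 M\ge\rank\mathsf V\ge\frac{(2t)^d}{8q}\ge\frac{2^d\,n}{16q^2}.
\]
Part (b) follows from the definition of $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:real}]
Let $\tau$ be the number of steps, and take $(x,\xi,s)$ as the state. Put $F_0=\operatorname{diag}(0,E,E)$ and $H_0=0$. For $k\ge1$ put $F_k=E$. Let $C_{k-1}$ keep $x$ and $\xi$ and perform the replacement of $s$ in step $k$. Let $H_k$ produce the entry emitted in that step, with $H_k=0$ if there is none.

The entry of $f_0$ in the position of $\xi_i$ gets weight $1$ in $J_i$. So does each entry of $f_k$ at which step $k$ adds an entry of $w_i$. Call all other entries of the $f_k$, and all the $g_k$, \emph{parasitic}. Give them a large weight $\Omega^2$ in $J_1$. All remaining weights are zero. The form $\sum_iJ_i$ is positive definite, so $\mathscr G$ is bounded.

An admissible triple defines a trajectory with zero parasitic entries that satisfies \eqref{eq:bounds}. Its final state $(x,\xi,s)$ lies in $X(y)$, and $-y$ is consistent by symmetry. If $Z(y)=Z(-y)$, then \eqref{eq:sand} gives $X(y)\subset X_\eps(-y)$. So the same final state is reached by a trajectory with output $-y$ and all $J_i\le1+\eps$.

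Let $\bar x,\bar\xi$ be the first two blocks of the initial state of that trajectory, and let $\bar w$ collect its non-parasitic inputs at times $k\ge1$. Then $\bar\xi_i^2+\|\bar w_i\|^2\le1+\eps$. The vectors
\[
 x-\bar x,\qquad\xi-\bar\xi,\qquad y+G\bar x+\sum_iD_i\bar w_i
\]
are linear functions of the parasitic entries alone, with coefficients independent of $\Omega$. The vector of parasitic entries has norm at most $\sqrt{1+\eps}/\Omega$. Therefore, uniformly over all such trajectories,
\[
 \ip{v}{Gx+y}+\ip{\gamma}{\xi}=\sum_i\bigl(\gamma_i\bar\xi_i-\ip{D_i'v}{\bar w_i}\bigr)+O(1/\Omega)\,(\|v\|+\|\gamma\|).
\]
The sum is at most $\sqrt{1+\eps}\,\Err(v,\gamma)$. Taking $\Omega$ large gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sub}]
Here $d=q-1$. The function $\kappa$ is continuous and decays exponentially. Indeed, with $t_*=\max(0,t_1,\dots,t_d)$,
\[
 \log\kappa(t)\le-\frac1{2q}\sum_i(t_*-t_i)-\frac{t_*}2 .
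\]
By \eqref{eq:dir}, its Fourier transform is
\[
 \hat\kappa(\zeta)=\Gamma\Bigl(1-\frac d{2q}+\mathrm i\,\Sigma\zeta\Bigr)\prod_{j\le d}\Gamma\Bigl(\frac1{2q}-\mathrm i\zeta_j\Bigr).
\]
The Gamma function has no zeros, so Stirling's formula gives $|\hat\kappa(\zeta)|\ge e^{-C'(1+\|\zeta\|)}$ with $C'=C'(q)$.

Let $\Phi\subset L^2([0,T]^d)$ be spanned by the products $\prod_i\sin(\pi j_iu_i/T)$ with $1\le j_i\le T^2$. Then $\dim\Phi=T^{2d}$. Extended by zero, each $\phi\in\Phi$ lies in $H^1(\R^d)$ and satisfies $\|\nabla\phi\|_2\le\pi\sqrt d\,T\|\phi\|_2$. By Plancherel's theorem, at least $3/4$ of $\|\hat\phi\|_2^2$ comes from the ball $\|\zeta\|\le2\pi\sqrt d\,T$. Hence
\[
 \|\kappa*\phi\|_2\ge2e^{-C''T}\|\phi\|_2\qquad(\phi\in\Phi),
\]
with $C''=C''(q)$.

Define $\mathcal K:L^2([0,T]^d)\to\R^{\mathcal A}$ by $(\mathcal K\phi)_a=h^{d/2}(\kappa*\phi)(a)$. The functions $\kappa*\phi$, $\phi\in\Phi$, are continuous, decay exponentially and form a finite-dimensional space. By convergence of Riemann sums, a fine and large enough grid $\mathcal A$ therefore gives $\|\mathcal K\phi\|\ge e^{-C''T}\|\phi\|_2$ on $\Phi$. So $\mathcal K$ has at least $T^{2d}$ singular values that are at least $e^{-C''T}$. Consequently, there is a subspace $Y_1\subset\R^{\mathcal A}$ of dimension $T^{2d}$ on which $\|\mathcal K^*y\|_2\ge e^{-C''T}\|y\|$.

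Put $Y=Y_1\otimes\R^{n_0}$. Summing over the $n_0$ coordinates, we get for $y\in Y$
\[
 \int_{[0,T]^d}\Bigl\|\sum_{a\in\mathcal A}h^{d/2}\kappa(a-u)y_a\Bigr\|^2du\ge e^{-2C''T}\|y\|^2 .
\]
The norm under the integral equals $\max_\theta\ip{v(u,\theta)}{y}$. At some $u$ it is at least $T^{-d/2}e^{-C''T}\|y\|$, which proves the lemma with $C_q=C''+d/2$.
\end{proof}

\subsection{Example}\label{s:ex}

We show that intersecting the ellipsoids of the individual filters cannot give \eqref{eq:N1} or \eqref{eq:N2}. Let $q\ge2$, $\tau=1$, $n=q+1$, $H_k=0$ and $y=0$. Let $F_0$ keep the first $q-1$ entries $w_1,\dots,w_{q-1}$ of $x_0$. Write $x_1=(\xi,s)\in\R^q\times\R$, and choose $F_1=E$ and $C_0$ so that $f_1=(\xi,w_q)$ with $w_q=s-\sum_{i<q}w_i$. Put $J_i=\xi_i^2+w_i^2$. For positive $\lambda\in\Delta$,
\[
 \B(\lambda,(\xi,s))=\sum_i\lambda_i\xi_i^2+hs^2,\qquad h=\Bigl(\sum_i\lambda_i^{-1}\Bigr)^{-1}.
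\]
Let $\eps\le1/8$. Suppose that positive weights $\lambda^1,\dots,\lambda^N\in\Delta$ satisfy $\bigcap_j\{\B(\lambda^j,\cdot)\le1\}\subset X_\eps(0)$. By homogeneity, $\max_j\B(\lambda^j,\cdot)\ge\mu/(1+\eps)$.

For $b\in[\frac12,1]^q$, the point with $\xi_i=(1-b_i^2)^{1/2}$ and $s=\sum_ib_i$ has $\mu=1$. So some $\lambda=\lambda^j$ satisfies, with $\pi_i=h/\lambda_i$,
\[
 \eps\ge\sum_i\lambda_ib_i^2-hs^2=h\sum_i\frac{(b_i-s\pi_i)^2}{\pi_i}\ge h\|b-s\pi\|_1^2 .
\]
The first inequality also gives $hs^2\ge\frac14-\eps\ge\frac18$. Thus $\|b-s\pi\|_1\le q\sqrt{8\eps}$. The coordinates $s$ and $b_i-s\pi_i$, $i<q$, have Jacobian of modulus one. Hence one weight serves a set of points $b$ of volume at most
\[
 \frac q2\cdot\frac{(2q\sqrt{8\eps})^{q-1}}{(q-1)!}\le\frac q2\,\bigl(2e\sqrt{8\eps}\bigr)^{q-1}.
\]
The cube has volume $2^{-q}$, so $N\ge q^{-1}(1000\eps)^{-(q-1)/2}$.

For $q=2$, plain intersection therefore needs at least $c\eps^{-1/2}$ filters, while Theorem~\ref{t:up} uses $O(\log^2(1/\eps))$. For fixed $\eps<10^{-3}$ it needs exponentially many filters in $q$, while Theorem~\ref{t:up} uses $\exp(q^{1/3+o(1)})$.

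\subsection{The bank and a single $H_2$ filter}

Let $q=1$. Then \eqref{eq:hatX} is the exact a posteriori set, an ellipsoid with center $P_\tau^+r_\tau$. Completing the square gives $\hat\rho(\ell)=\beta^{1/2}\ip{P_\tau^+\ell}{\ell}^{1/2}$ on $\mathcal L=\ran P_\tau$. This is the main theorem of \cite{Zhuk}. For any $q$, if the combined weights are positive definite and $\rank\left[\begin{smallmatrix}F_k\\H_k\end{smallmatrix}\right]=n$ for all $k$, the corollary in \cite{Zhuk} identifies each member of the bank with the descriptor Kalman filter of \cite{ITC}.

A single filter with weight $(1/q,\dots,1/q)$ is a $(q-1)$-observer, since $\B\le\mu\le q\B$ for that weight. The following corollary describes how much a larger order can improve on this. Let $M(n,q,\eps)$ be the least order that suffices for an $\eps$-observer, for all models of state dimension $n$ with $q$ bounds and all $\tau$. Let $M_K(n,q,\eps)$ be the same quantity for observers of Kalman type.

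\begin{cor}\label{c:ord}
\textup{(i)} For $q\ge2$, $n>2q$ and all sufficiently small $\eps$, depending only on $q$,
\[
 c_q\,n\log^{2q-2}(1/\eps)\le M(n,q,\eps)\le M_K(n,q,\eps)\le C_q\,n\log^{2q-2}(1/\eps).
\]
In particular $M(n,q,0)=\infty$, whereas $M(n,1,0)\le n+1$.

\textup{(ii)} For $q^{-2}\le\eps\le q/16$,
\[
 c\,(q/\eps)^{1/3}-C\log q\le\log\sup_n\frac{M_K(n,q,\eps)}n\le C(q/\eps)^{1/3}\log^2(2q/\eps).
\]

\textup{(iii)} Fix $a>0$ and let $q$ be sufficiently large. If $M_K(n,q,\eps)\le nq^a$ for all $n$, then
\[
 \eps\ge\frac{q}{16\log_2^3(32q^{a+2})} .
\]
\end{cor}

\begin{proof}
Parts (i) and (ii) combine Theorems~\ref{t:up} and~\ref{t:low}, together with the fact that an $\eps$-observer is also an $\eps'$-observer for every $\eps'\ge\eps$. For (iii), let $\eps_0$ be the stated threshold. For large $q$ it lies in $(q^{-2},q/16)$. If $\eps<\eps_0$, then Theorem~\ref{t:low}(b), applied at $\max(\eps,q^{-2})$, gives a model that needs order greater than $nq^a$.
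\end{proof}

Thus Kalman-type observers of order $nq^{O(1)}$ improve the worst-case inflation $q$ of a single filter by at most a factor $O(\log^3q)$.

\section{Conclusion}

The minimax recursion for non-causal DAEs extends from one energy bound to $q$ of them by means of a bank of filters whose weights do not depend on the model. The bank gives the minimax observable subspace exactly, and the a posteriori set with any prescribed inflation of the bounds, uniformly in time. For fixed $q\ge2$ and $n>2q$, the least possible order is $\Theta_q(n\log^{2q-2}(1/\eps))$. For fixed $\eps$, the least possible order of a Kalman-type observer is $\exp(q^{1/3+o(1)})$ per state coordinate, in the worst case over $n$.

These results concern memory in exact arithmetic. The coefficients in Lemma~\ref{l:int} can be large, and the set $\mathcal C$ used to read out the estimate can be exponentially large in $q$, although it does not depend on $n$ or $\tau$. We have not determined the logarithmic factor in Corollary~\ref{c:ord}(ii), nor whether general nonlinear observers can have a better dependence on $q$.

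\begin{thebibliography}{99}\small
\bibitem{Alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18:3--15, 2009.
\bibitem{BC} M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. \emph{Math. Comp.}, 86:701--724, 2017.
\bibitem{BE} A. Beck and Y. C. Eldar. Regularization in regression with bounded noise: a Chebyshev center approach. \emph{SIAM J. Matrix Anal. Appl.}, 29:606--625, 2007.
\bibitem{BR} D. P. Bertsekas and I. B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Trans. Automat. Control}, 16:117--128, 1971.
\bibitem{CDDS} A. Cohen, W. Dahmen, M. Dolbeault and A. Somacal. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971, 2023.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.
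\bibitem{DH} D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. \emph{IEEE Trans. Inform. Theory}, 47:2845--2862, 2001.
\bibitem{FH} S. Foucart and N. Hengartner. Worst-case learning under a multi-fidelity model. arXiv:2406.14418, 2024.
\bibitem{FL} S. Foucart and C. Liao. Radius of information for two intersected centered hyperellipsoids and implications in optimal recovery from inaccurate data. arXiv:2401.11112, 2024.
\bibitem{GP} K. Golden and G. Papanicolaou. Bounds for effective parameters of multicomponent media by analytic continuation. \emph{J. Stat. Phys.}, 40:655--667, 1985.
\bibitem{ITC} J. Y. Ishihara, M. H. Terra and J. C. T. Campos. Optimal recursive estimation for discrete-time descriptor systems. \emph{Int. J. Systems Sci.}, 36:605--615, 2005.
\bibitem{KS} A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. System Sci.}, 68:303--318, 2004.
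\bibitem{Kurzhanski} A. B. Kurzhanski. Identification: a theory of guaranteed estimates. IIASA Working Paper WP-88-55, 1988.
\bibitem{KV} A. B. Kurzhanski and I. V\'alyi. \emph{Ellipsoidal Calculus for Estimation and Control}. Birkh\"auser, 1997.
\bibitem{Matasov} A. I. Matasov. \emph{Estimators for Uncertain Dynamic Systems}. Kluwer, 1998.
\bibitem{MM} A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \emph{SIAM J. Numer. Anal.}, 16:87--105, 1979.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.
\bibitem{NCD} R. Nikoukhah, S. L. Campbell and F. Delebecque. Kalman filtering for general discrete-time linear systems. \emph{IEEE Trans. Automat. Control}, 44:1829--1839, 1999.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
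\bibitem{Zhuk} S. M. Zhuk. Minimax state estimation for linear discrete-time differential-algebraic equations. \emph{Automatica}, 46:1785--1789, 2010. arXiv:0807.2769.
\bibitem{ZP} S. Zhuk and M. Petreczky. Minimax observers for linear differential-algebraic equations. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\end{thebibliography}
\end{document}
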